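# Theory of hidden high-dimensional outliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the outlier model of Choi and Marron, each of $K$ unknown orthogonal directions makes a small fraction $w$ of the $n$ observations outlying. We study this model when there are far more outlier directions than observations. All observations then lie near one sphere, and no method can estimate the directions. We prove that the outliers belonging to each direction can nevertheless be identified, up to the sharp limit $K\sim R^*n/(4w\log(1/w))$, where $R^*$ is an explicit function of a signal-to-noise ratio. Beyond this limit nothing can be recovered. Below it, one can recover the outliers whose size exceeds an explicit level, and no procedure is more accurate. We also find the exact limit of the mutual information between the outliers and the data.

## 1 Introduction

In many studies the outliers are the object of interest. In gene expression data, for example, a rare splicing event moves a few patients in a common direction, and the analyst wants to know which patients share that event. A genome offers many more such events than a study has patients. Every patient may then be an outlier in some respect, and the task is to identify the group of patients behind each event.

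Choi and Marron (2019) proposed a model for such data and gave two conditions under which outliers become visible. An outlier may leave the sphere on which high-dimensional data concentrate, or one of finitely many outlier directions may be strong enough for PCA to estimate it. They pointed out that weak or rare components escape PCA, and left open how this hidden structure could be found.

This paper gives the exact limit of what can be found when the components are numerous. We work in a regime where both conditions fail and the directions cannot be estimated at all. The sets of outliers turn out to remain recoverable for a number of components that exceeds the sample size by the unbounded factor $1/(w\log(1/w))$. We determine the threshold with its constant, and the optimal accuracy on both sides of it. The accuracy jumps at the threshold from zero to a value strictly between zero and one.

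Section 2 reviews related work, and Section 3 states the model. Section 4 describes the geometry of the data. The main theorems are in Section 5, and Section 6 evaluates them in an example. Section 7 contains the proofs.

## 2 Related work

Recovering the outlier sets amounts to factorizing a noisy Gram matrix into $K$ sparse rank-one terms. Earlier work falls into three domains, according to the size of $K$.

For fixed $K$, the geometry of the data and the consistency of PCA were studied by Hall, Marron and Neeman (2005) and Shen, Shen and Marron (2016), and for outliers by Choi and Marron (2019). Information limits at fixed rank are given by Banks et al. (2018) and Lelarge and Miolane (2019). For one very sparse factor, Barbier, Macris and Rush (2020) proved an all-or-nothing transition for discrete amplitudes. Lesieur, Krzakala and Zdeborová (2017) computed the sparse limit of the threshold for Gaussian amplitudes. Barbier, Ko and Rahman (2024) extended the rank-one formula to slowly growing rank.

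For $K$ proportional to $n$, the components interfere with one another. Gaussian factors can be treated through rotation invariance (Maillard et al., 2022), but they are not identifiable. For other factors, Barbier, Camilli, Ko and Okajima (2024) predict, from simulations and mean-field calculations, a transition at which factorization becomes possible.

For $K\gg n$, the closest results concern recovering a random hypergraph from its graph projection (Bresler et al., 2025; Gong, Li and Xu, 2025). There the sets have bounded size and carry no random amplitudes.

We prove a factorization transition for $K\gg n$, with sets of growing size and with interference as strong as the noise. We know of no published sharp threshold in this regime. The upper bound on the information compares entropy with channel capacity, as in sparse regression (Reeves, Xu and Zadik, 2019). The matching lower bound is the main difficulty, because there is no random design to average over.

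Several tools are borrowed. Perturbation by weak side information follows Montanari (2008), and Lemma 7.4 is in the spirit of El Alaoui and Montanari (2022). Our column-by-column comparison of a Gram matrix with a Gaussian matrix resembles that of Bubeck and Ganguly (2018). We use the duality proof of the dense model theorem (Gowers, 2010), and we calibrate our estimator with simulated variables, as in the knockoff method (Barber and Candès, 2015).

## 3 Model and Notations

Part 1. We use the Gaussian scale mixture model from Section 4 of Choi and Marron (2019), with a common outlier frequency $w$ and outlier variance $\tau=1+\theta$:
$$X_j=\sum_{i=1}^d y_{ij}U_i,\qquad y_{ij}=z_{ij}+\sqrt\theta\,a_{ij},\qquad a_{ij}=b_{ij}g_{ij},\qquad j=1,\dots,n .$$
The $z_{ij}$ and $g_{ij}$ are standard normal. The $b_{ij}$ are Bernoulli$(w)$ for $i\le K$ and zero for $K<i\le d$. All these variables are independent. Thus, for $i\le K$, the coefficient $y_{ij}$ has variance $\tau$ with probability $w$ and variance one otherwise.

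In matrix form, $X=UY$. The parameters $K,w,\tau$ are known. The orthogonal matrix $U$ is unknown and is given the uniform distribution, so the Gram matrix $G=X^TX=Y^TY$ is sufficient for $Y$. Our impossibility result therefore holds for the worst $U$. Our estimator uses only $G$, so it works for every $U$.

Part 2. The outlier set of direction $i\le K$, and its part above level $t$, are
$$s_i=\{j:b_{ij}=1\},\qquad s_i(t)=\{j:|a_{ij}|>t\}.$$
An estimator returns sets $\hat s_1,\dots,\hat s_K$. Its accuracy is the product of precision and recall for the best match to each true set, averaged over the true sets:
$$\mathrm{Acc}=\frac1K\sum_{i=1}^K\max_k\frac{|\hat s_k\cap s_i|^2}{|\hat s_k|\,|s_i|}\qquad(0/0=0).$$

Part 3. Let $A=(a_{ij})$ and $b=(b_{ij})$ be the $K\times n$ matrices with rows $a_i$ and $b_i$. Put
$$s=nw,\quad m=Kw,\quad L=\log(1/w),\quad N=\tbinom n2,\quad \sigma^2=d+2Kw\theta .$$
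The Euclidean or Frobenius norm is $|\cdot|$, the operator norm is $\|\cdot\|$, and the nuclear norm is $\|\cdot\|_*$. The entrywise product is $\circ$. Entropy, differential entropy and mutual information are $H$, $h$ and $I$, and mmse denotes the minimum total mean squared error. We write $\lesssim$ and $\asymp$ for bounds up to constants.

## 4 Geometrical representation

Suppose that $K/n\to\infty$, $Kw\to\infty$ and $Kw^2\theta^2=O(d)$. Chebyshev's inequality gives $|X_j|^2=(d+Kw\theta)(1+o_P(1))$ and $G_{jl}=O_P(\sqrt d)$ for $j\ne l$. To first order the observations form a regular simplex, as they would without outliers. Also $d/(n(1+w\theta))\to\infty$, so the condition for PCA consistency fails.

The failure is not special to PCA. Given both $X$ and $Y$, the matrix $U$ is determined only on the $n$-dimensional column space of $Y$, and is uniform on the complement. Hence any unit vectors $\hat U_1,\dots,\hat U_K$ computed from the data satisfy
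$$\frac1K\sum_{i\le K}\mathbb E\max_k\langle \hat U_k,U_i\rangle^2\lesssim\frac nK+\frac{\log K}{d-n}\to0 .$$

The information lies in the small distortions of the simplex. For $j\neq l$, the entry $G_{jl}$ is the sum of a signal $\theta(A^TA)_{jl}$ of variance $Kw^2\theta^2$ and a noise of variance $\sigma^2$. There are about $n^2/2$ such entries, while the outlier sets have entropy about $KsL$. This suggests measuring the *signal-to-noise ratio* and the *load* by
$$\rho_n=\frac{Kw^2\theta^2}{d+2Kw\theta},\qquad R_n=\frac{KsL}{n^2/4}=\frac{4Kw\log(1/w)}{n}.$$

## 5 Consistency for outlier sets

All parameters may depend on $n$, and $n\to\infty$.

**Assumption 5.1.** $w\to0$ and $w\ge n^{-1/6}$.

**Assumption 5.2.** $R_n\to R\in(0,\infty)$ and $\rho_n\to\rho\in(0,\infty)$.

The frequency may decrease arbitrarily slowly. The assumptions imply $K/n\to\infty$, and the dimension may be any $d\ge K$.

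For a standard normal $g$ and $t\in[0,\infty]$, let
$$p(t)=\mathbb P(|g|>t),\qquad q(t)=\mathbb E\,g^2\mathbf 1\{|g|>t\}.$$
These are the fraction of outliers above level $t$ and their share of the outlier variance. Define
$$F(t)=R\,p(t)+\log\bigl(1+\rho(1-q(t)^2)\bigr),\qquad R^*(\rho)=\sup_{t<\infty}\frac1{p(t)}\log\frac{1+\rho}{1+\rho(1-q(t)^2)} .$$
By Lemma 7.6, $F$ has a unique minimizer $t^*$ when $R\ne R^*(\rho)$. If $R>R^*(\rho)$, then $t^*=\infty$. If $R<R^*(\rho)$, then $t^*$ is the smaller positive root of
$$R=\frac{2\rho\,q(t)\,t^2}{1+\rho(1-q(t)^2)}.\tag{5.1}$$

**Theorem 5.1.** *Under Assumptions 5.1 and 5.2,*
$$\frac4{n^2}\,I(s_1,\dots,s_K;X)\longrightarrow\min_{0\le t\le\infty}F(t).$$

The first term of $F$ is the cost of naming the outliers above level $t$. The second is the information that the rest of the signal would carry if it were Gaussian.

**Theorem 5.2.** *Suppose that Assumptions 5.1 and 5.2 hold and $R\neq R^*(\rho)$.*

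*(a) Every estimator has $\limsup\mathbb E\,\mathrm{Acc}\le p(t^*)$. In particular, $\mathbb E\,\mathrm{Acc}\to0$ if $R>R^*(\rho)$.*

*(b) If $R<R^*(\rho)$, there is a randomized estimator based on $G$ such that, after relabeling its sets,*
$$\frac1{Ks}\sum_{i=1}^K\mathbb E\,|\hat s_i\,\triangle\, s_i(t^*)|\longrightarrow0 .$$
*Its precision tends to one, and its recall and accuracy tend to $p(t^*)$.*

Thus the largest number of outlier components that the data can resolve is
$$K^*\sim R^*(\rho)\,\frac{n}{4w\log(1/w)} .$$
The transition is discontinuous, because $t^*$ stays bounded as $R\uparrow R^*(\rho)$. Also $R^*(\rho)>\log(1+\rho)$, since $p'(0)<0=q'(0)$. Recovery of the larger outliers therefore continues after the entropy of the full sets has exceeded the capacity of the Gram matrix.

When every direction is an outlier direction, the population covariance is a multiple of the identity, and the theorem takes the following form.

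**Corollary 5.1.** *Let $K=d$, $w\tau\to x\in(0,\infty)$ and $n/(dw\log(1/w))\to c\in(0,\infty)$, and suppose Assumption 5.1 holds. Positive limiting accuracy is attainable if $c>4/R^*(x^2/(1+2x))$, and is not attainable if the inequality is reversed.*

The estimator in (b) uses exhaustive search, and we make no claim about efficient computation. We do not treat unequal frequencies, unequal outlier variances, or additional main spike directions.

## 6 Illustration using a toy example

Take $K=d$ and $w\theta=1+\sqrt2$, so that $\rho=1$. Then $R^*\approx1.22$, whereas $\log(1+\rho)\approx0.69$. The table evaluates the limit formulas; it is not a simulation.

| Load $R$ | 0.12 | 0.46 | 0.86 | 1.18 | just below $R^*$ | above $R^*$ |
|---|---|---|---|---|---|---|
| Level $t^*$ | 0.25 | 0.50 | 0.75 | 1.00 | 1.05 | $\infty$ |
| Optimal accuracy | 0.80 | 0.62 | 0.45 | 0.32 | 0.29 | 0 |

Just below the threshold, about 29% of the members of almost every outlier set can be named, with a vanishing fraction of errors. Just above it, the accuracy of every method tends to zero.

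As $\rho\to0$ the interference disappears, and $R^*(\rho)/\rho\to\sup_tq(t)^2/p(t)\approx2.11$. This agrees with the sparse rank-one calculation of Lesieur et al. (2017).

## 7 Proofs

Put $\gamma=\theta^2/\sigma^2$. The assumptions give
$$m\asymp n/L,\quad KsL\asymp N,\quad \gamma s\asymp L,\quad \gamma Kw^2\to\rho,\quad \sigma^2\asymp d,\quad \theta m\lesssim d .$$
The last two hold because $x=\theta m/d$ satisfies $x^2=\rho_n(K/d)(1+2x)$.

We identify $\mathbb R^N$ with the symmetric $n\times n$ matrices with zero diagonal, and index its coordinates by pairs $e=jl$. For a $K\times n$ matrix $B$, let $V(B)\in\mathbb R^N$ be the off-diagonal part of $\sqrt\gamma B^TB$. Most of the work is done in the additive model
$$Q=V+W,\qquad V=V(A),$$
where $W$ is standard normal in $\mathbb R^N$. The symbol $W'$ always denotes a new standard normal vector, independent of everything else.

We first list four known facts.

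**Lemma 7.1.**

*(a) (Guo, Shamai and Verdú, 2005.) The derivative of $I(\xi;\sqrt x\xi+W')$ in $x$ is half the mmse of $\xi$. In particular, $I(\xi;\xi+W')\le\frac12\mathbb E|\xi|^2$.*

*(b) (Donsker–Varadhan inequality.) $\mathbb Ef(\xi,\xi')\le I(\xi;\xi')+\log\mathbb E_\otimes e^{f}$, where $\mathbb E_\otimes$ refers to the product of the marginals.*

*(c) (Stam, 1959, after rescaling coordinates.) For a density $\pi$ on $\mathbb R^N$ with finite variance and Fisher information, and any $\omega_e>0$,*
$$h(\pi)-h(W)\ge\tfrac12\sum_e\bigl(\log\omega_e+1-\omega_e\mathbb E_\pi(\partial_e\log\pi)^2\bigr).$$

*(d) (Talagrand, 1996.) A law with Kullback–Leibler divergence $D$ from $N(\mu,I)$ can be coupled to it with mean squared distance at most $2D$. (Polyanskiy and Wu, 2016.) The density $\pi$ of $\xi+W'$ satisfies $|\nabla\log\pi(y)|\le3|y|+4\mathbb E|\xi|$.*

Let $A_{(j)}$ consist of the rows of $A$ with $b_{ij}=1$, with column $j$ deleted. Define
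$$\Lambda=\sup_{\|\Psi\|_*+\|\Psi'\|_*\le1}\ \sum_{i,j}\Bigl[b_{ij}(\Psi_{ij}+g_{ij}^2\Psi'_{ij})_+-w\,\mathbb E(\Psi_{ij}+g^2\Psi'_{ij})_+\Bigr].$$

**Lemma 7.2.** *Outside an event of probability smaller than any power of $1/n$, the following hold uniformly in the indices.*

*(a) $|s_i|/s\to1$ and $\sum_ja_{ij}^4\lesssim s$. The empirical law of $(g_{ij})_{j\in s_i}$ and its second moment converge to those of $N(0,1)$. For $i\ne i'$, $|s_i\cap s_{i'}|+\sum_j|a_{ij}a_{i'j}|\lesssim ws$.*

*(b) For $j\ne l$, $\sum_ib_{ij}b_{il}(1+g_{ij}^4)(1+g_{il}^4)\lesssim Kw^2$ and $\sum_ia_{ij}^2a_{il}^2=(1+O(1/L))Kw^2$.*

*(c) $\|A\|^2\lesssim m$, $\|A_{(j)}\|^2\lesssim s$ and $\Lambda\le n^{1/100}\sqrt m$.*

*Proof.* Parts (a) and (b) concern independent sums with at least $n^{2/3}$ nonzero terms on average. They follow from Rosenthal's inequality with high moments.

For (c), a matrix with independent $N(0,c_{ij}^2)$ entries has expected norm at most a constant times the largest row or column length of $(c_{ij})$, plus $O(\max|c_{ij}|\sqrt{\log K})$ (Bandeira and van Handel, 2016). The norm concentrates at scale $\max|c_{ij}|$. Conditioning on $b$ gives the first two bounds.

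By symmetrization and contraction (Ledoux and Talagrand, 1991, Theorem 4.12), each $L^r$ norm of $\Lambda$ is at most a constant times those of $\|(\pm b_{ij})\|$ and $\|(\pm b_{ij}g_{ij}^2)\|$, with independent signs. Replacing the signs by normal variables bounds these by $O_r(\sqrt m)$. Markov's inequality finishes the proof. ∎

Pathwise estimates in the additive model are made on this event. Off it, each quantity below is bounded by a product of variables with polynomially bounded moments of all orders and at most one variable with polynomially bounded second moment. Its contribution to expectations is therefore negligible.

For random $\Xi\in\mathbb R^N$, let $\Xi[s_i]$ be the principal submatrix on $s_i$, and put $\|\Xi\|_b^2=\sum_i\mathbb E\|\Xi[s_i]\|^2$. If $x_i,x_i'$ are any random vectors supported on $s_i$ with $|x_i'|^2\lesssim s$, then
$$\sqrt\gamma\sum_i\mathbb E|x_i^T\Xi x_i'|\lesssim\|\Xi\|_b\Bigl(L\sum_i\mathbb E|x_i|^2\Bigr)^{1/2}.\tag{7.1}$$

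**Lemma 7.3.** *We have $\|W\|_b^2\lesssim Ks$. If $\Xi$ is an iterated conditional expectation of $W$, or a difference of two such variables, then $\|\Xi\|_b^2\lesssim Ks+\mathbb E|\Xi|^2$.*

*Proof.* For a fixed set $\Omega$ and a small constant $c$, we have $\mathbb E\exp(c\|W[\Omega]\|^2)\le e^{C|\Omega|}$. This gives the first claim. By convexity the same bound holds for $\Xi+W'$. Lemma 7.1(b) then gives
$$\mathbb E\|(\Xi+W')[s_i]\|^2\lesssim s+I(b_i;\Xi+W').$$
The $b_i$ are independent, so these informations sum to at most $I(b;\Xi+W')\le\frac12\mathbb E|\Xi|^2$. Now subtract $W'$. ∎

**Lemma 7.4.** *Let $\mathcal F^+$ be generated by a $\sigma$-field $\mathcal F$ and $\sqrt\eta\,\xi+W'$. Put $\Delta=\mathbb E[\xi|\mathcal F^+]-\mathbb E[\xi|\mathcal F]$.*

*(a) For discrete $S$, $\ \mathbb E\bigl|\mathbb E[\xi|\mathcal F,S]-\mathbb E[\xi|\mathcal F]\bigr|^2\lesssim\mathbb E|\Delta|^2+H(S|\mathcal F)/\eta$.*

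*(b) For $\mathcal F$-measurable unit vectors $\zeta_1,\dots,\zeta_K$, $\ \mathbb E\max_k\langle\xi-\mathbb E[\xi|\mathcal F^+],\zeta_k\rangle^2\lesssim(\log K)/\eta$.*

*Proof.* We have $\xi-\mathbb E[\xi|\mathcal F^+]=\tilde W/\sqrt\eta$, where $\tilde W=\mathbb E[W'|\mathcal F^+]-W'$. The Jensen and Cauchy–Schwarz inequalities give $\mathbb E[e^{\langle\tilde W,\zeta\rangle}|\mathcal F]\le e^{2|\zeta|^2}$. This proves (b).

For (a), let $\zeta$ be the difference to be bounded. Lemma 7.1(b), applied given $\mathcal F$, yields $x\mathbb E\langle\tilde W,\zeta\rangle-2x^2\mathbb E|\zeta|^2\le H(S|\mathcal F)$ for every $x$. Optimize over $x$, and use $\mathbb E|\zeta|^2=\mathbb E\langle\Delta+\tilde W/\sqrt\eta,\zeta\rangle$. ∎

The next lemma connects the additive model to the data.

**Lemma 7.5.** *If $O$ is a function of $A$ and of independent randomness, then*
$$|I(A;G|O)-I(A;Q|O)|\lesssim N\sqrt{wL}.$$

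*Proof.* Let $P_A$ be the law of $(G_{\rm off}/\sigma,G_{\rm diag})$ given $A$. Let $P'_A$ be the law of $(Q,G')$ given $A$, where $G'$ is independent of $(A,Q)$ and has independent normal coordinates with the unconditional mean and variance of $G_{jj}$. We bound $\mathcal D=\mathbb E\,\mathrm{KL}(P_A\|P'_A)$ by the chain rule over columns.

Fix $j$ and pad $A$ with zero rows. Let $a$ be its $j$th column, and let $A_<,Y_<,Z_<$ contain the first $j-1$ columns of $A$, $Y$ and $(z_{ij})$. Let $\Pi$ project onto the column space of $A_<$, and put $k=d-\operatorname{rank}\Pi$. Given $A$, the law of $Y_<$ is invariant under rotations fixing that space. We may therefore replace $(I-\Pi)a$ by a uniform vector of the same length in the complement, without changing the law of the Gram matrix of the first $j$ columns. By convexity we may also condition on $Y_<$.

Compare this uniform vector with a normal vector of the same covariance. Couple them radially and add $z_{\cdot j}$. This shows that the divergence between the two resulting laws of the $j$th column is $O(\theta|a|^2/k)$, which has bounded mean. In the normal version, $(G_{jl})_{l<j}$ has mean $\theta A_<^Ta+\sqrt\theta Z_<^T\Pi a$ and covariance
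$$\Sigma=Y_<^TY_<+\theta|(I-\Pi)a|^2\,Z_<^T(I-\Pi)Z_</k .$$
The two versions have equal means and covariances. So it remains only to add the divergence of this normal law from $N(\theta A_<^Ta,\sigma^2I)$.

Since $\mathbb E|\Pi a|^2\le nw$, the mean contributes at most $\theta n^2w/\sigma^2\le n^2/K$. The covariance contributes at most $\sigma^2\|\Sigma^{-1}\|\,|\Sigma/\sigma^2-I|^2$. The first factor has bounded moments, because $\Sigma$ dominates the Wishart matrix $Z_<^T(I-\Pi)Z_<$. For the second factor, we use three bounds that hold in every $L^r$:

- The entries of $Y_<^TY_<-(d+\theta m)I$ are $O(\sqrt d)$ off the diagonal and $O(\sqrt{d/w})$ on it.
- The entries of $Z_<^T(I-\Pi)Z_</k-I$ are $O(d^{-1/2})$.
- $|(I-\Pi)a|^2=m+O(\sqrt m+nw)$.

The covariance therefore also contributes $O(n^2/K)$.

Next condition on everything except the part of $z_{\cdot j}$ orthogonal to the columns of $Y_<$. Then $G_{jj}$ is a shifted noncentral chi-square variable with density $O(d^{-1/2})$. Its unconditional variance is $O(d/w)$, so the diagonal entry contributes $O(L)$. Summing over $j$ gives $\mathcal D\lesssim n^3/K\asymp NwL$.

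Finally let $\iota(y)=\log\{\pi(y|A)/\pi(y|O)\}$, where $\pi$ denotes conditional densities of $Q$. Then $I(A;Q|O)=\mathbb E\iota(Q)$. Also $I(A;G|O)-\mathbb E\iota(G_{\rm off}/\sigma)$ equals $\mathcal D$ minus the mean divergence between the two laws given $O$, so it lies in $[0,\mathcal D]$. The two parts of Lemma 7.1(d) give $|\mathbb E\iota(G_{\rm off}/\sigma)-\mathbb E\iota(Q)|\lesssim\sqrt{N\mathcal D}$. ∎

**Lemma 7.6.** *The minimizer of $F$ is as described in Section 5. On $(0,R^*(\rho))$ it is a bounded continuous function of $R$.*

*Proof.* Let $\phi$ be the normal density and $r(t)$ the right side of (5.1). Then $F'=2\phi\,(r-R)$ and $r(0)=r(\infty)=0$. Put $x=t^3\phi/q$. At a positive critical point of $r$ we have $x<1$ and
$$1+1/\rho=q^2(1+x)/(1-x).$$
From $q\le2\phi\,(t+1/t)$ we get $2x>t^2-1$, and hence $tx'=x(3-t^2+2x)>2x$. Since $tq'/q=-2x$, the right side of the display is strictly increasing on the interval where $x<1$. So $r$ is unimodal.

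The only possible minimizers of $F$ are thus $\infty$ and the root of $r=R$ to the left of the mode. The definition of $R^*$ decides between them. ∎

### 7.1 Proof of Theorem 5.1

The proof has five steps:

1. Bound the information from above.
2. Separate the outliers that the data nearly identify from the rest.
3. Show that the score responds linearly to the rest.
4. Convert this response into an entropy bound.
5. Minimize over all possible separations.

**Step 1. The upper bound.** Let $[x]$ round a nonzero $x$ to the nearest odd multiple of $1/L$, and let $[0]=0$. Let $B^t$ have entries $[a_{ij}]\mathbf 1\{|a_{ij}|>t\}$. Then $H(B^t)\le Ks(p(t)L+O(\log L))$, and each entry of $V-V(B^t)$ has second moment $\rho(1-q(t)^2)+o(1)$.

Apply the Gaussian capacity bound to the last term of $I(A;Q)=H(B^t)-H(B^t|Q)+I(A;Q|B^t)$. This gives
$$I(A;Q)+H(B^t|Q)\le\tfrac N2F(t)+o(N).\tag{7.2}$$
By Lemma 7.5, the same inequality holds with $G$ in place of $Q$. Moreover,
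$$I(A;G|b)\le H(B^0|b)+I(A;G|B^0)=o(N).$$
Since $I(b;X)=I(b;G)$, it remains to prove $I(A;Q)\ge\frac N2\min F-o(N)$.

**Step 2. The nearly identified outliers.** Set
$$\delta=1/\log L,\qquad\kappa=L^{3/4},\qquad\varepsilon_0=w^{1/4},\qquad\nu=\bigl(\log n/(\varepsilon_0s)\bigr)^{1/2}.$$
Replace $Q$ by $\sqrt uV+W$, and add the side information $O=\sqrt\varepsilon(A,b)+W'$. Let $\mathcal F=\sigma(Q,O)$. A bar denotes conditional expectation given $\mathcal F$, and $\nabla$ is the gradient in $Q$.

We can choose $(u,\varepsilon)\in[1,1+\sqrt\delta]\times[\varepsilon_0,2\varepsilon_0]$ so that:

- (P1) The mmse of $V$ changes by $O(\sqrt\delta N)$ when $u$ is multiplied or divided by $1+\delta$.
- (P2) The mmse of $A$ drops by $O(\nu Ks)$ when $\varepsilon$ is increased by $\nu\varepsilon_0$.
- (P3) $\sum_{ij}\mathbb E|\nabla\bar b_{ij}|^2/\bar b_{ij}\lesssim N/\sqrt\delta$.

Indeed, each bound holds on average over the rectangle. For (P1) and (P2), this is because the mmse is monotone, with range $O(N)$ and $O(Ks)$ respectively. For (P3), Itô's formula for the posterior martingale shows that $\mathbb E\,\bar b_{ij}\log\bar b_{ij}\in[-wL,0]$ has derivative $\mathbb E|\nabla\bar b_{ij}|^2/(2u\bar b_{ij})$ in $u$.

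Absorb $u$ into $\gamma$. This leaves $\rho$ unchanged and changes $I(A;Q)$ by $o(N)$.

Let $\psi(x)=\sin^2(\pi x/2)$ on $[-2,-1]$, with $\psi=0$ to the left and $\psi=1$ to the right. Define
$$M_{ij}=\psi(\kappa^{-1}\log\bar b_{ij}).$$
Since $\psi'^2=\pi^2\psi(1-\psi)$, property (P3) gives, with $0/0=0$,
$$\sum_{ij}\mathbb E\,\frac{b_{ij}|\nabla M_{ij}|^2}{M_{ij}(1-M_{ij})}\lesssim\frac{N}{\kappa^2\sqrt\delta}=o(N/L).\tag{7.3}$$

Given $(A,\mathcal F)$, draw independent $\chi_{ij}\sim$ Bernoulli$(M_{ij})$, and put $S_{ij}=\chi_{ij}[a_{ij}]$. An entry of $S$ is nonzero with conditional probability $\bar b_{ij}M_{ij}$, which vanishes unless $\bar b_{ij}\ge e^{-2\kappa}$. The positions thus have conditional entropy $O(\kappa Ks)$, and the values add $O(Ks\log L)$. Hence
$$H(S|\mathcal F)\lesssim NL^{-1/4}.\tag{7.4}$$

We need four versions of the score. The first is $\bar W$, and the others are
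$$W_S=\mathbb E[W|\mathcal F,S],\qquad T^*=-\nabla\log\pi(Q|S,O),\qquad T=\mathbb E[T_0|\mathcal F],$$
where $T_0=\mathbb E[W|Q+\sqrt\delta W',O]$. We claim that
$$\mathbb E|W_S-\bar W|^2+\mathbb E|T^*-W_S|^2+\mathbb E|T-\bar W|^2=o(N).\tag{7.5}$$

For the first term, apply Lemma 7.4(a) with $\xi=V=Q-W$ and $\eta=\delta$, using (P1) and (7.4).

For the second, differentiating the joint density of $(Q,S)$ gives
$$W_S-T^*=\mathbb E\Bigl[\sum_{ij}b_{ij}\frac{\chi_{ij}-M_{ij}}{M_{ij}(1-M_{ij})}\nabla M_{ij}\,\Big|\,\mathcal F,S\Bigr].$$
The summands are orthogonal, so (7.3) applies.

The third term is at most $\mathbb E|\bar W|^2-\mathbb E|T_0|^2$. Let $\mu$ and $\mu^-$ be the mmse of $V$ before and after the extra noise is added. Then $\mathbb E|\bar W|^2=N-\mu$ and $\mathbb E|T_0|^2=(N(1+\delta)-\mu^-)/(1+\delta)^2$. So (P1) completes the proof of (7.5).

Let $J=\nabla T$. As a function of $Q$, $T$ is a Gaussian smoothing of $T_0$. Bessel's inequality for the Hermite polynomials of $W'$ gives
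$$\mathbb E|T|^2\le N,\qquad\mathbb E|J|^2\le N/\delta,\qquad\mathbb E|\nabla J|^2\le2N/\delta^2.\tag{7.6}$$
Jensen's inequality gives $\mathbb E\|T\|^2\lesssim n$.

**Step 3. Linear response.** Put $v_{jl}=\gamma\sum_i(1-\chi_{ij}\chi_{il})a_{ij}^2a_{il}^2$. We prove that
$$\mathbb E\langle T,V\rangle=\mathbb E\sum_ev_eJ_{ee}+o(N).\tag{7.7}$$
This is the identity that would hold if $V-V(\chi\circ A)$ had independent normal entries with variances $v_e$.

First, $\mathbb E\langle W_S,V(S)\rangle=\mathbb E\langle W,V(S)\rangle$, so
$$\mathbb E\langle T,V(\chi\circ A)\rangle=\mathbb E\langle T,V(\chi\circ A)-V(S)\rangle+\mathbb E\langle T-W_S,V(S)\rangle+\mathbb E\langle W,V(S)\rangle .$$
Each term is $o(N)$ by (7.1), Lemma 7.3 and (7.5). For the first, note that the rounding error is at most $1/L$.

Now put $c_{il}=(1-M_{il})a_{il}$ and
$$f_{ij}=\sqrt\gamma\sum_{l\ne j}T_{jl}c_{il},\qquad D_{ij}=\gamma\sum_{l\ne j}J_{jl,jl}\,c_{il}a_{il},\qquad r_{ij}=f_{ij}-a_{ij}D_{ij}.$$
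The symmetrization of $(1+M_{ij})(1-M_{il})$ in $j,l$ is $1-M_{ij}M_{il}$. Averaging over $\chi$ therefore gives
$$\mathbb E\langle T,V-V(\chi\circ A)\rangle-\mathbb E\sum_ev_eJ_{ee}=\tfrac12\sum_{ij}\mathbb E(1+M_{ij})a_{ij}r_{ij}.$$
It suffices to show that $\sum_{ij}\mathbb E|a_{ij}r_{ij}|=o(N)$.

*Reduction to a derivative.* Call a cell exceptional if $\sqrt\varepsilon|O_{ij}|>1$. The expected sum of $a_{ij}^2+a_{ij}^4$ over exceptional cells is $O(\varepsilon Ks)$. By (7.1), their terms $|a_{ij}f_{ij}|$ contribute $O(\sqrt\varepsilon N)$. Lemma 7.2 gives $\sum b_{ij}D_{ij}^2\lesssim\gamma^2sKw^2|J|^2\lesssim L|J|^2$. So their terms $a_{ij}^2|D_{ij}|$ contribute $O(N\sqrt{\varepsilon/\delta})$. Both are $o(N)$.

For any other cell, condition on $b_{ij}=1$, on $O$ and $W$, and on the other entries of $A$. Then $a_{ij}$ is normal, with variance $1/(1+\varepsilon)$ and mean in $[-1,1]$. Its density satisfies $\int_x^\infty y\pi(y)\,dy\lesssim\pi(x)$ for $x\ge0$, and likewise on the negative axis. Viewing $r_{ij}$ as a function of $a_{ij}$, Fubini's theorem gives the conditional bound
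$$\mathbb E|a_{ij}r_{ij}|\lesssim|r_{ij}(0)|+\mathbb E|r'_{ij}|.$$
Here $r_{ij}(0)$ is the value that $f_{ij}$ takes when $b_{ij}=0$ and $O$ is unchanged. On nonexceptional cells, the density of $O_{ij}$ given $b_{ij}=1$ is at most a constant times its density given $b_{ij}=0$. The terms $|r_{ij}(0)|$ therefore contribute at most a constant times
$$w\sum_{ij}\mathbb E|f_{ij}|\le w\sqrt{Kn\gamma}\;\mathbb E\|T\||A|\lesssim Ks\sqrt L=o(N).$$

It remains to bound $\sum\mathbb E\,b_{ij}|r'_{ij}|$. Differentiation in $a_{ij}$ acts on functions of $Q$ as $\partial_{ij}=\sqrt\gamma\sum_{l\ne j}a_{il}\,\partial/\partial Q_{jl}$. For any such function $\varphi$, Lemma 7.2 gives
$$\sum_j(\partial_{ij}\varphi)^2\lesssim L|\nabla\varphi|^2,\qquad\sum_ib_{ij}(\partial_{ij}\varphi)^2\lesssim L|\nabla\varphi|^2.\tag{7.8}$$
Let $J^{(j)}$ be the $n\times n$ matrix with entries $J_{jl,jl'}$ for distinct $j,l,l'$, and zeros elsewhere. Then $\sum_j|J^{(j)}|^2\le|J|^2$. With $\Psi_{ij}=\gamma\,c_i^TJ^{(j)}a_i$, we have
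$$r'_{ij}=\Psi_{ij}-\sum_{l\ne j}\bigl(\sqrt\gamma T_{jl}-\gamma a_{ij}a_{il}J_{jl,jl}\bigr)a_{il}\,\partial_{ij}M_{il}-\gamma a_{ij}\sum_{l\ne j}c_{il}a_{il}\,\partial_{ij}J_{jl,jl}.$$

Sum the absolute values of the last two terms over cells with $b_{ij}=1$. By Cauchy–Schwarz in $(i,j,l)$, Lemma 7.2 and (7.8), the two sums are at most constants times
$$\bigl(|T|^2+\gamma|J|^2\bigr)^{1/2}\Bigl(L\sum b_{il}|\nabla M_{il}|^2\Bigr)^{1/2}\quad\text{and}\quad\gamma\,(Ks^2)^{1/2}\bigl(L|\nabla J|^2\bigr)^{1/2}.$$
Both have expectation $o(N)$ by (7.3) and (7.6).

*The off-diagonal term.* Write $c=\bar c+\xi$, where $\bar c=(1-M)\circ\bar A$ and $\xi=(1-M)\circ(A-\bar A)$. Split $\Psi=\Psi^0+\Psi^1$ accordingly. Then
$$\sum b_{ij}|\Psi_{ij}|\le w\sum|\Psi_{ij}|+\sum(b_{ij}+w)|\Psi^0_{ij}|+\sum(b_{ij}-w)|\Psi^1_{ij}|.\tag{7.9}$$

Since $c_i$ is supported on $s_i$ and $J^{(j)}$ has zero diagonal,
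$$\sum_i(c_i^TJ^{(j)}a_i)^2\lesssim s\sum_l\sum_ib_{il}(J^{(j)}a_i)_l^2\le s\max_l\|A_{(l)}\|^2|J^{(j)}|^2\lesssim s^2|J^{(j)}|^2 .$$
So the first sum in (7.9) is $O(w\sqrt{Kn}\,L|J|)$. Its expectation is $O(N\sqrt{wL/\delta})=o(N)$.

The second sum is at most
$$\gamma\Bigl(\sum(b_{ij}+w)|\bar c_i|^2\Bigr)^{1/2}\Bigl(\sum(b_{ij}+w)|J^{(j)}a_i|^2\Bigr)^{1/2}\lesssim L|\bar c||J| .$$
We have $\bar a_{ij}^2\le\bar b_{ij}\mathbb E[a_{ij}^2|\mathcal F]$, and $\bar b_{ij}\le e^{-\kappa}$ wherever $M_{ij}<1$. Thus $\mathbb E|\bar c|^2\le e^{-\kappa}Ks$, and this sum also has expectation $o(N)$.

The third sum is at most $2\Lambda\|\Psi^1\|_*$. Let $P$ be the projection of $\mathbb R^{n\times n}$ onto the span of the $J^{(j)}$. It is $\mathcal F$-measurable and has rank at most $n$. Since $\Psi^1_{ij}$ is $\gamma$ times the Frobenius inner product of $J^{(j)}$ and $P(\xi_ia_i^T)$,
$$\|\Psi^1\|_*\le\gamma|J|\Bigl(\sum_i|P(\xi_ia_i^T)|^2\Bigr)^{1/2}.$$
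Let $(A',\xi')$ be a conditionally independent copy of $(A,\xi)$ given $\mathcal F$. The last sum is the trace inner product of $P$ with $\sum_i(\xi_ia_i^T)^{\otimes2}$. Condition on $\mathcal F$ and apply Cauchy–Schwarz to obtain
$$\mathbb E\sum_i|P(\xi_ia_i^T)|^2\le\sqrt n\Bigl(\mathbb E\sum_{i,i'}\langle\xi_i,\xi'_{i'}\rangle^2\langle a_i,a'_{i'}\rangle^2\Bigr)^{1/2}.$$

Here $\sum_{i'}\langle a_i,a'_{i'}\rangle^2\le\|A'\|^2|a_i|^2\lesssim ms$. Also
$$\langle\xi_i,\xi'_{i'}\rangle=\langle a_i-\bar a_i,(1-M_i)\circ\xi'_{i'}\rangle,$$
and $|\xi'_{i'}|^2\lesssim s$ outside a negligible event. Apply Lemma 7.4(b) to $A$, with $\eta=\nu\varepsilon_0$ and with $\mathcal F$ enlarged by $A'$. The enlargement changes no conditional mean of $A$. Together with (P2), this gives
$$\sum_i\mathbb E\max_{i'}\langle\xi_i,\xi'_{i'}\rangle^2\lesssim s\Bigl(\nu Ks+\frac{K\log n}{\nu\varepsilon_0}\Bigr)\lesssim\nu Ks^2 .$$
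Since $nm=Ks$, we get $\mathbb E\sum_i|P(\xi_ia_i^T)|^2\lesssim Ks^2\sqrt\nu$. The third sum in (7.9) therefore has expectation at most a constant times
$$N\,n^{1/100}\,w^{-1/2}\nu^{1/4}\delta^{-1/2}.$$
Assumption 5.1 gives $w^{-1/2}\nu^{1/4}\le n^{-1/64}(\log n)^{1/8}$, so this is $o(N)$. This proves (7.7).

**Step 4. The entropy bound.** By (7.5), $\mathbb E\langle T,Q\rangle=\mathbb E\langle W,Q\rangle+o(N)=N+o(N)$. Gaussian integration by parts gives $\mathbb E\langle T,W\rangle=\mathbb E\operatorname{tr}J$. With (7.7),
$$\mathbb E\sum_e(1+v_e)J_{ee}=N+o(N).$$

Define the bounded, $S$-measurable weights $\omega_{jl}=1+\gamma(Kw^2-\sum_iS_{ij}^2S_{il}^2)_+$. Lemma 7.2(b) gives $\omega_e=1+v_e+O(1/L)$. By (7.6), we may replace $1+v_e$ with $\omega_e$ in the last display.

Integration by parts given $(S,O)$ shows that $\mathbb E\omega_eJ_{ee}=\mathbb E\omega_eT_eT^*_e$. By (7.5), it follows that $\mathbb E\sum_e\omega_e(T_e^*)^2=N+o(N)$. Lemma 7.1(c), applied given $(S,O)$, now yields
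$$h(Q|S,O)-h(W)\ge\tfrac12\mathbb E\sum_e\log(1+v_e)-o(N).$$

The support of $S$ lies in that of $b$. Given $O$, a value of $S$ therefore has probability at most the product of $\mathbb P(b_{ij}=1|O_{ij})$ over its support. The laws of $O_{ij}$ given $b_{ij}=1$ and $b_{ij}=0$ have bounded divergence, so $\mathbb E\,b_{ij}\log_+\{\mathbb P(b_{ij}=1|O_{ij})/w\}\lesssim w$. Hence
$$H(S|O)\ge L\,\mathbb E\sum b_{ij}\chi_{ij}-O(Ks).$$

Finally, $I(A;Q)\ge I(A;Q|O)=H(S|O)-H(S|\mathcal F)+h(Q|S,O)-h(W)$. With (7.4), we conclude that
$$I(A;Q)\ge\mathbb E\Bigl[L\sum_{ij}b_{ij}\chi_{ij}+\tfrac12\sum_e\log(1+v_e)\Bigr]-o(N).\tag{7.10}$$

**Step 5. Minimization.** Let
$$\mathcal K=\{(\mathbb E\varphi(g),\mathbb Eg^2\varphi(g)):0\le\varphi\le1\}.$$
This set is compact and convex, with support function $(x,x')\mapsto\mathbb E(x+x'g^2)_+$. Among its points with second coordinate $q(t)$, the smallest first coordinate is $p(t)$.

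Put $\hat A=\chi\circ A\circ A$. By the minimax theorem and the definition of $\Lambda$, for any $\chi$ there are matrices $\mathbf p,\mathbf q$ with all $(p_{ij},q_{ij})\in\mathcal K$ and
$$\|b\circ\chi-w\mathbf p\|\le\Lambda,\qquad\|\hat A-w\mathbf q\|\le\Lambda .$$
It follows that $\sum b_{ij}\chi_{ij}=w\sum p_{ij}+o(Ks)$, and
$$|\hat A^T\hat A-w^2\mathbf q^T\mathbf q|\le2w\sqrt{Kn}\,\Lambda+\sqrt n\,\Lambda^2=o(ms).$$
As $\gamma ms\asymp n$, we obtain $v_{jl}=\rho(1-K^{-1}\sum_iq_{ij}q_{il})+o(1)$ in mean absolute value over pairs.

Use $q_{ij}q_{il}\le(q_{ij}^2+q_{il}^2)/2$ and the concavity of the logarithm in (7.10). This gives
$$\frac2NI(A;Q)\ge\frac1{Kn}\mathbb E\sum_{ij}\Bigl[Rp_{ij}+\log\bigl(1+\rho(1-q_{ij}^2)\bigr)\Bigr]-o(1)\ge\min F-o(1).\tag{7.11}$$
This completes the proof. ∎

### 7.2 Proof of Theorem 5.2

**Proof of (a).** The bracket in (7.11) is continuous on $\mathcal K$ and has the unique minimizer $(p(t^*),q(t^*))$. By (7.2), the inequalities in (7.11) are asymptotically tight. Hence $\mathbb E\sum b_{ij}\chi_{ij}=(p(t^*)+o(1))Ks$. Since $\bar b_{ij}^2\le(M_{ij}+e^{-\kappa})\bar b_{ij}$,
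$$\operatorname{mmse}(b|\mathcal F)\ge(1-p(t^*)-o(1))Ks .$$

Return to the unperturbed $Q$, and let $O_x=\sqrt x\,b+W'$. For $x\le\varepsilon_0$, the pair $(Q,O_x)$ can be simulated from $\mathcal F$. Lemma 7.1(a) therefore gives
$$I(b;O_{\varepsilon_0}|Q)\ge\tfrac12\varepsilon_0(1-p(t^*)-o(1))Ks .$$
We have $I(b;O_x|Q)=I(b;O_x)-I(A;Q)+I(A;Q|O_x)$, and likewise for $G$. Since $N\sqrt{wL}=o(\varepsilon_0Ks)$, Lemma 7.5 shows that the same lower bound holds given $G$.

Take $x=\varepsilon_0/L$. Lemma 7.1(a) and monotonicity of the mmse give
$$2I(b;O_{\varepsilon_0}|G)\le xKs+\varepsilon_0\operatorname{mmse}(b|G,O_x).$$
So $b^+=\mathbb E[b|G,O_x]$ satisfies $\mathbb E|b^+|^2\le(p(t^*)+o(1))Ks$.

Let $\zeta_k$ be the indicator of a nonempty $\hat s_k$, scaled to unit length. By sufficiency of $G$ and Lemma 7.4(b),
$$\mathbb E\max_k\langle b_i-b_i^+,\zeta_k\rangle^2\lesssim(\log K)/x=o(s).$$
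Hence $\sum_i\mathbb E\max_k\langle b_i,\zeta_k\rangle^2\le(p(t^*)+o(1))Ks$. Since $|s_i|/s\to1$ uniformly, this proves (a).

**Proof of (b).** We construct a short list of candidates, test each against simulated rows, and remove duplicates.

Fix a small $\beta>0$ with $(1+2\beta)R<R^*(\rho)$. Let $t$ be the minimizer at load $(1+2\beta)R$, and write $p=p(t)$ and $q=q(t)$.

*Step 1. The list.* Simulate $K'=\lceil\beta K\rceil$ further outlier rows and $d'=\lceil\beta(d-K)\rceil$ further noise rows of $Y$. The Gram matrix $G^+$ of the real and simulated rows together can be computed from $G$. We claim that $H(B^t_i|G^+)=o(sL)$ for each outlier row $i$.

Add a second batch of the same size, giving $G^{++}$. This system has ratio $\rho$ and load $(1+2\beta)R$. Theorem 5.1 and (7.2) show that $H(B^t|G^{++})=o(N)$.

Expand this entropy by the chain rule, starting with any $K'+1$ outlier rows. In each of these terms, also condition on the other $K'$ of these rows (both $a$ and $z$) and on $d'$ noise rows. By exchangeability the term is then $H(B_i^t|G^+)$. Thus $H(B_i^t|G^+)\le o(N)/K'=o(sL)$, as claimed.

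By Markov's inequality there is $\ell\to\infty$, with $\ell=o(sL)$, such that the true value of $B_i^t$ has posterior probability at least $e^{-\ell}$ with probability tending to one. The list of all such values depends only on $G^+$, is the same for every $i$, and has at most $e^\ell$ members.

Fix a small $\alpha>0$. Clip the entries of each member at a large constant, and scale it to a unit vector $\zeta$. Keep it only if $|\operatorname{supp}\zeta|\le(p+\alpha)s$ and $\max_j\zeta_j^2\le C/s$. For suitable constants depending on $\alpha$, Lemma 7.2(a) shows that a true $B_i^t$ gives a retained vector with
$$\operatorname{supp}\zeta=s_i(t),\qquad\langle\zeta,a_i\rangle^2\ge(q-\alpha)s.$$
All retained vectors lie in a deterministic set $\mathcal Z$ with $\log|\mathcal Z|\lesssim sL$.

*Step 2. The test.* Give weight $\lambda_i=1$ to real rows, $-K/K'$ to simulated outlier rows, and $-(d-K)/d'$ to simulated noise rows, if there are any. With $y_i$ denoting the rows, the statistic
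$$\mathcal T(\zeta)=\frac1{\theta s}\sum_i\lambda_i\langle\zeta,y_i\rangle^2$$
can be computed from $G$ and the simulated rows.

Let $o_i=|s_i\cap\operatorname{supp}\zeta|$, and call row $i$ *close* if $o_i>s/L^3$. We show that with probability tending to one, uniformly over the list,
$$\mathcal T(\zeta)=\frac1s\sum_{i\text{ close}}\lambda_i\langle\zeta,a_i\rangle^2+o(1).\tag{7.12}$$

For $x\ge15ws$ we have $\mathbb P(o_i\ge x)\le e^{-x}$, and $ws\gg\log K$. A union bound shows that, for all $\zeta\in\mathcal Z$, at most $O(L/w)$ rows have $o_i>15ws$ and at most $O(L^4)$ rows are close. Gershgorin's theorem and Lemma 7.2(a) then give, for any set $\mathcal C$ of close rows,
$$\sum_{i\in\mathcal C}\langle\zeta,a_i\rangle^2\le\max_{i\in\mathcal C}\sum_{j\in\operatorname{supp}\zeta}a_{ij}^2+O(L^4ws).\tag{7.13}$$

Write $\langle\zeta,a_i\rangle^2=e_i\sum_jb_{ij}\zeta_j^2\lesssim e_io_i/s$. Both $(e_i)$ and $(\langle\zeta,z_i\rangle^2)$ are families of independent variables dominated by $\chi_1^2$. Put $k=\lceil sL\rceil$. In such a family of size $D$, a Chernoff bound and a union bound show that the $k'$ largest terms sum to $O(k'\log(eD/k'))$, for all $k'\ge k$ and all $\zeta\in\mathcal Z$. Consequently, the terms outside the largest $k$ have sum of squares $O(D)$.

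Let $\mathcal I$ contain the rows with $o_i>15ws$ and the $k$ largest rows of each family. It contains all close rows, and $|\mathcal I|\lesssim k$. Since $\theta s\asymp\sqrt{dk}$ and $d/k\to\infty$,
$$\sum_{i\in\mathcal I}\langle\zeta,z_i\rangle^2=o(\theta s),\qquad\sum_{i\in\mathcal I\text{ not close}}\langle\zeta,a_i\rangle^2\lesssim\frac sL,\qquad\sum_{i\notin\mathcal I}\langle\zeta,y_i\rangle^4\lesssim d+K\theta^2w^2\lesssim d .$$
By the first two bounds, (7.13) and Cauchy–Schwarz, the rows in $\mathcal I$ give the right side of (7.12).

Now condition on the unordered collections of outlier rows $(a_i,z_i)$ and of noise rows. This fixes the list and each $\mathcal I$. The simulated rows form a uniformly random subset of each collection, and every $\lambda_i$ has mean zero. The membership indicators are negatively associated (Joag-Dev and Proschan, 1983). By Hoeffding's lemma, $\sum_{i\notin\mathcal I}\lambda_i\langle\zeta,y_i\rangle^2$ is then sub-Gaussian with variance proxy $O(d)$. Its largest absolute value over the list is $O_P(\sqrt{d\ell})=o_P(\theta s)$. This proves (7.12).

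*Step 3. Selection.* Accept $\zeta$ if $\mathcal T(\zeta)\ge q-2\alpha$. If $\zeta$ is the true candidate of a real row, that row is the only close one by Lemma 7.2(a), so $\zeta$ is accepted. Thus all but $o_P(K)$ real rows have an accepted candidate.

Conversely, suppose that $\zeta$ is accepted. Simulated rows have negative weight. By (7.12) and (7.13), some real row $i$ therefore has $\sum_{j\in\operatorname{supp}\zeta}a_{ij}^2\ge(q-3\alpha)s$. It follows that
$$\sum_{j\in\operatorname{supp}\zeta\,\triangle\,s_i(t)}|a_{ij}^2-t^2|=\sum_{j\in s_i(t)}(a_{ij}^2-t^2)-\sum_{j\in\operatorname{supp}\zeta}(a_{ij}^2-t^2)\le(3+t^2)\alpha s+o(s).$$
Since $t>0$, only $O(\sqrt\alpha s)$ indices have $|a_{ij}^2-t^2|\le\sqrt\alpha$. Hence $|\operatorname{supp}\zeta\,\triangle\,s_i(t)|\le C_t\sqrt\alpha\,s$, where $C_t$ does not depend on $\alpha$.

Return a maximal family of accepted supports whose pairwise intersections are smaller than $ps/2$, padded with empty sets. For small $\alpha$, this family has exactly one set for each real row that has an accepted candidate. On the event of vanishing probability that it has more than $K$ sets, keep any $K$ of them.

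Finally let $\alpha$ and $\beta$ tend to zero slowly enough. By Lemma 7.6, $t\to t^*$, which proves (b). ∎

Corollary 5.1 is the case $\rho=x^2/(1+2x)$ and $R=4/c$.
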